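\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ql}[2]{\langle\overrightarrow{#1},\overrightarrow{#2}\rangle}

\title{Which firmly nonexpansive mappings are resolvents?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The jointly firmly nonexpansive families of Leu\c stean, Nicolae and Sipo\c s play in CAT(0) spaces the part of the resolvents of a maximally monotone operator. We ask which self-mappings of a Hadamard space $X$ occur in such a family, and show that they are exactly those having a firmly nonexpansive $X$-valued extension to every larger Hadamard space. This is stronger than firm nonexpansiveness, even on compact convex subsets of symmetric spaces. We also determine the spaces on which families correspond bijectively to firmly nonexpansive mappings, characterize the proximal families of convex functions by cyclic monotonicity, and prove that all families are proximal if and only if the space is an $\R$-tree.
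\end{abstract}

\section{Introduction}

Leu\c stean, Nicolae and Sipo\c s \cite{LeuNicSip18} showed that the proximal point algorithm in CAT(0) spaces can be analyzed without mentioning the function or operator to be optimized: all that matters is that its resolvents are {\it jointly firmly nonexpansive}. Sipo\c s \cite{Sip20} then considered such families $(T_\gamma)_{\gamma>0}$ indexed by all the positive reals, and identified them with the families of nonexpansive mappings obeying the resolvent identity. Let us accordingly call a mapping a {\it resolvent} if it is the member $T_1$ of such a family. Resolvents are firmly nonexpansive. In a Hilbert space, the theorems of Minty \cite{Min62}, Moreau \cite{Mor65} and Rockafellar \cite{Roc66} give a complete converse: (i) every firmly nonexpansive self-mapping is a resolvent; (ii) it determines its family; and (iii) it is the proximal mapping of a convex function if and only if it is cyclically monotone.

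Outside Hilbert spaces, the difficulty in (i) and (ii) lies with the members of order $\gamma<1$. In a Banach space, a firmly nonexpansive mapping has the form $(I+A)^{-1}$ with $A$ accretive \cite{BruRei77}, and one uses the classical fact that if $I+\gamma A$ is onto for one $\gamma>0$, then it is onto for all. The counterpart of this for the Hilbert ball, and for other spaces in which any two points lie on a distinguished line, is the theory of co-accretive operators of Reich and Shafrir \cite{ReiSha90}. In a general Hadamard space, however, geodesics may branch or stop. In the theory of monotone vector fields of Chaipunya, Kohsaka and Kumam \cite{ChaKohKum19}, the existence of resolvents of all orders is a hypothesis. Chaipunya \cite{Cha26} has recently derived it from maximality on the tripod and, for everywhere defined fields, on proper spaces with flat tangent cones and convex half-spaces. To our knowledge, it has not been asked which individual mappings of a Hadamard space belong to a jointly firmly nonexpansive family.

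{\it We characterize these mappings, and find out what becomes of (i), (ii) and (iii) in Hadamard spaces.}

Section~\ref{sec:prelim} collects the tools. In Section~\ref{sec:complete} we show that (i) and (ii) hold together exactly when geodesics can be approximately prolonged (Theorem~\ref{th-bij}). Section~\ref{sec:ext} contains the main result, Theorem~\ref{th-main}: a self-mapping of an arbitrary Hadamard space $X$ is a resolvent if and only if it extends to a firmly nonexpansive mapping $Y\to X$ for every Hadamard space $Y\supseteq X$. It rests on an extension theorem of Kirszbraun type for whole families, which needs no assumption on the ambient space and in which the extension is unique. In Section~\ref{sec:obs} we show that (i) can fail. It does so on some compact convex subset of every Hadamard manifold of dimension at least three and of nonconstant curvature. Section~\ref{sec:prox} deals with (iii), and ends with Theorem~\ref{th-tree}, by which jointly firmly nonexpansive families go beyond convex minimization on every Hadamard space that is not a tree.

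\section{Preliminaries}\label{sec:prelim}

General references for the geometric facts below are \cite{BriHae99,Bac14}. A {\it Hadamard space} is a complete CAT(0) space, and $X$ will always denote a nonempty one. We write $[x,y]$ for the geodesic segment between $x$ and $y$, and $(1-t)x+ty$ for its point at distance $td(x,y)$ from $x$. We have
\begin{equation}\label{cat}
d^2(z,(1-t)x+ty)\leq(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y),
\end{equation}
and we use freely the Busemann inequality $d((1-t)x+ty,(1-t)x'+ty')\leq(1-t)d(x,x')+td(y,y')$. By the triangle inequality, for $\lambda$, $\tau>0$,
\begin{equation}\label{split}
\frac{d^2(x,z)}{\lambda+\tau}\leq\frac{d^2(x,v)}{\tau}+\frac{d^2(v,z)}{\lambda},\quad\text{with equality iff }v=\frac{\lambda}{\lambda+\tau}x+\frac{\tau}{\lambda+\tau}z.
\end{equation}
The quasi-linearization of Berg and Nikolaev \cite{BerNik08},
$$\ql{xy}{uv}:=\tfrac12\left(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\right),$$
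satisfies the Cauchy--Schwarz inequality $\ql{xy}{uv}\leq d(x,y)d(u,v)$. If $X$ is a metric subspace of a Hadamard space $Y$, then it is closed and convex in $Y$, and the nearest point projection onto it is nonexpansive.

For $y\neq v$ we put $\sigma_{y,v}(x):=d(y,x)\cos\angle_y(x,v)$, where $\angle$ is the Alexandrov angle and $\sigma_{y,v}(y):=0$. The law of cosines gives
\begin{equation}\label{cos}
d^2(x,v)\geq d^2(x,y)+d^2(y,v)-2d(y,v)\sigma_{y,v}(x).
\end{equation}
By the first variation formula \cite[Corollary II.3.6]{BriHae99}, the right derivatives at $t=0$ of
$$d((1-t)y+tx,v)\qquad\text{and}\qquad\tfrac12d^2(x,(1-t)y+tv)$$
are $-\sigma_{y,v}(x)$ and $-d(y,v)\sigma_{y,v}(x)$, respectively. In particular, with $v_t:=(1-t)y+tv$, we have $\sigma_{y,v}(x)=\lim_{t\to0}\ql{yx}{yv_t}/d(y,v_t)$, so $\sigma_{y,v}$ is $1$-Lipschitz by Cauchy--Schwarz.

Following \cite{AriLeuLop14}, $T:X\to X$ is {\it firmly nonexpansive} if for all $x$, $x'\in X$,
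\begin{equation}\label{fne}
d(Tx,Tx')\leq d(tx+(1-t)Tx,\,tx'+(1-t)Tx')\quad\text{for all }t\in[0,1].
\end{equation}
We shall need this in terms of angles, where it becomes the monotonicity condition of \cite{ChaKohKum19}.

\begin{lemma}\label{angle}
Let $y:=Tx$ and $y':=Tx'$ be distinct. Then \eqref{fne} holds if and only if $\sigma_{y,y'}(x)+\sigma_{y',y}(x')\leq0$.
\end{lemma}

\begin{proof}
Denote the sum by $s$, and put $y_t:=tx+(1-t)y$ and $y'_t:=tx'+(1-t)y'$. By Cauchy--Schwarz and \eqref{cos},
$$d(y_t,y_t')d(y,y')\geq\ql{y_ty_t'}{yy'}\geq d^2(y,y')-tsd(y,y').$$
If $m$ is the midpoint of $[y,y']$, then $d(y_t,y'_t)\leq d(y_t,m)+d(m,y'_t)=d(y,y')-ts+o(t)$. These two estimates give the two implications.
\end{proof}

Two self-mappings $T$, $U$ of $X$ are {\it $(\lambda,\mu)$-mutually firmly nonexpansive} \cite{Sip20} if
$$d(Tx,Ux')\leq d(sx+(1-s)Tx,\,tx'+(1-t)Ux')$$
for all $x$, $x'\in X$ and all $s$, $t\in[0,1]$ with $s\lambda=t\mu$. A family $(T_\gamma)_{\gamma>0}$ is {\it jointly firmly nonexpansive} if this holds for $T_\lambda$ and $T_\mu$, whatever $\lambda$, $\mu>0$. For brevity, we then call it a {\it resolvent family}, and we call $T_1$ a {\it resolvent}. If $(T_\gamma)$ is a resolvent family, so is $(T_{c\gamma})$ for $c>0$, so the index $1$ is only a normalization.

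\begin{theorem}[{\cite[Theorem 3.3]{Sip20}}]\label{th-sipos}
A family $(T_\gamma)_{\gamma>0}$ of self-mappings of $X$ is a resolvent family if and only if its members are nonexpansive and
\begin{equation}\label{resid}
T_{t\gamma}(tx+(1-t)T_\gamma x)=T_\gamma x\quad\text{for all }\gamma>0,\ t\in(0,1],\ x\in X.
\end{equation}
\end{theorem}

Since all the mappings involved are nonexpansive, \eqref{resid} is preserved under pointwise limits. By \cite[Proposition 3.9 and Corollary 3.11]{LeuNicSip18}, the members of a resolvent family share their fixed points and are {\it jointly $(P_2)$}: if $y=T_\lambda x$ and $y'=T_\mu x'$, then
\begin{equation}\label{p2}
\frac1\lambda\ql{xy}{yy'}+\frac1\mu\ql{x'y'}{y'y}\geq0.
\end{equation}
We shall use two examples of resolvent families from \cite{LeuNicSip18}:
\begin{itemize}
\item the {\it proximal family} $(J_{\gamma f})$ of a proper convex lower semicontinuous $f:X\to(-\infty,\infty]$, where the {\it proximal mapping} $J_f$ sends $x$ to the unique minimizer of $f+\frac12d^2(x,\cdot)$;
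\item the family $(R_{S,\gamma})$ of a nonexpansive $S:X\to X$, where $R_{S,\gamma}x$ is the unique $y$ with $y=\frac1{1+\gamma}x+\frac\gamma{1+\gamma}Sy$.
\end{itemize}

Raising the order of a resolvent is routine. For a nonexpansive $U:X\to X$ and $\kappa\geq1$, let $U^{[\kappa]}x$ be the fixed point of the strict contraction $z\mapsto U\left(\frac1\kappa x+\left(1-\frac1\kappa\right)z\right)$. With this notation, \eqref{resid} says that $T_{\kappa\gamma}=T_\gamma^{[\kappa]}$ for all $\gamma>0$ and $\kappa\geq1$.

\begin{lemma}\label{up}
The mapping $U^{[\kappa]}$ is nonexpansive, takes values in $U(X)$, and $(U^{[\kappa]})^{[\kappa']}=U^{[\kappa\kappa']}$ for all $\kappa'\geq1$.
\end{lemma}

\begin{proof}
If $z=U^{[\kappa]}x$ and $z'=U^{[\kappa]}x'$, then $z\in U(X)$ and $d(z,z')\leq\frac1\kappa d(x,x')+(1-\frac1\kappa)d(z,z')$, so $d(z,z')\leq d(x,x')$. If $z=(U^{[\kappa]})^{[\kappa']}x$ and $w:=\frac1{\kappa'}x+(1-\frac1{\kappa'})z$, then
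$$z=U^{[\kappa]}w=U\left(\tfrac1\kappa w+\left(1-\tfrac1\kappa\right)z\right)=U\left(\tfrac1{\kappa\kappa'}x+\left(1-\tfrac1{\kappa\kappa'}\right)z\right),$$
i.e.\ $z=U^{[\kappa\kappa']}x$.
\end{proof}

The next lemma is the abstract form of the convexity of the closed domain of a maximally monotone operator; see \cite{Bre73} for Hilbert spaces and \cite{ChaKohKum19} for vector fields.

\begin{lemma}\label{convex}
If $(T_\gamma)$ is a resolvent family, then the closure $K$ of $\bigcup_{\gamma>0}T_\gamma(X)$ is convex.
\end{lemma}

\begin{proof}
If $y=T_\gamma x$, then $d(T_{t\gamma}y,y)\leq td(x,y)$ by \eqref{resid}. Hence $T_\lambda y\to y$ as $\lambda\to0$, and by nonexpansiveness this persists for all $y\in K$. Let $y_0$, $y_1\in K$ and $m\in[y_0,y_1]$. Then $\limsup_{\lambda\to0}d(T_\lambda m,y_i)\leq d(m,y_i)$ for $i=0,1$, so \eqref{cat} with $z:=T_\lambda m$ gives $T_\lambda m\to m$. Thus $m\in K$.
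\end{proof}

\section{The case of prolongable geodesics}\label{sec:complete}

\begin{definition}
We call $X$ {\em almost geodesically complete} if for all $o\in X$ and $\mu\in(0,1)$, the set $\{\mu x+(1-\mu)o\mid x\in X\}$ is dense in $X$.
\end{definition}

This is the case whenever each geodesic segment can be prolonged to a ray, not necessarily in a unique way, as in Hilbert spaces, Hadamard manifolds and Euclidean buildings.

The classical way of lowering the order of a resolvent reduces it by a factor $\mu>1/2$ at a time, using a contraction defined by extrapolating along lines. We keep the first idea. As extrapolation is here neither single-valued nor continuous, we replace the contraction by a distance estimate that is valid for any choice of prolongation.

\begin{proposition}\label{down}
Let $X$ be almost geodesically complete and $T:X\to X$ be firmly nonexpansive. For $\mu\in(0,1]$, put $F_\mu x:=\mu x+(1-\mu)Tx$. Then each $F_\mu$ has dense range, and there is exactly one resolvent family with $T_1=T$. Its members take values in $\overline{T(X)}$.
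\end{proposition}

\begin{proof}
Assume first that $1/2<\mu<1$, and let $\delta$ be the distance from a point $p$ to $F_\mu(X)$. Take $x\in X$ and $\eta>0$, and choose $x'$ such that $p':=\mu x'+(1-\mu)Tx$ satisfies $d(p,p')\leq\eta$. Then
$$d(p',F_\mu x')\leq(1-\mu)d(Tx,Tx')\leq(1-\mu)d(F_\mu x,F_\mu x')\leq(1-\mu)\big(d(F_\mu x,p')+d(p',F_\mu x')\big),$$
so
$$\delta\leq\eta+d(p',F_\mu x')\leq\eta+\frac{1-\mu}\mu\big(d(F_\mu x,p)+\eta\big).$$
Taking the infimum over $\eta$ and $x$, we get $\delta\leq\frac{1-\mu}{\mu}\delta$, so $\delta=0$.

Now let $\mu\in(0,1]$ be any number for which $F_\mu(X)$ is dense. By \eqref{fne}, the rule $T_\mu F_\mu x:=Tx$ defines a nonexpansive mapping on $F_\mu(X)$, which extends by continuity to $T_\mu:X\to\overline{T(X)}$. For $\nu\in(0,1]$, the continuous mapping $G_\nu p:=\nu p+(1-\nu)T_\mu p$ satisfies $G_\nu F_\mu=F_{\mu\nu}$. Hence $d(T_\mu p,T_\mu p')\leq d(G_\nu p,G_\nu p')$ on $F_\mu(X)$, and so on $X$; that is, $T_\mu$ is firmly nonexpansive. By the first paragraph, applied to $T_\mu$, the mapping $G_\nu$ has dense range for $\nu>1/2$, and then so does $F_{\mu\nu}$. By induction, $F_\mu$ has dense range and $T_\mu$ is defined for all $\mu\in(0,1]$.

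The identity $T_{\mu\nu}G_\nu=T_\mu$ holds on $F_\mu(X)$, hence everywhere, and this is \eqref{resid} for orders at most $1$. Putting $T_\gamma:=T^{[\gamma]}$ for $\gamma>1$, we get from Lemma~\ref{up} that $T_{\kappa\gamma}=T_\gamma^{[\kappa]}$ in all cases, so $(T_\gamma)$ is a resolvent family. Finally, \eqref{resid} forces both $T_\mu F_\mu=T$ and $T_\gamma=T^{[\gamma]}$, whence uniqueness.
\end{proof}

Recall from \cite{LeuNicSip18,Sip20} that a sequence $(S_n)$ is jointly firmly nonexpansive with respect to $(\gamma_n)\subseteq(0,\infty)$ if $S_n$ and $S_m$ are $(\gamma_n,\gamma_m)$-mutually firmly nonexpansive for all $n$, $m$. Sampling a resolvent family produces such a sequence, and we can now prove the converse.

\begin{corollary}
Let $X$ be almost geodesically complete.
\begin{enumerate}[(a)]
\item The range of a firmly nonexpansive self-mapping of $X$ has convex closure.
\item If $(S_n)$ is jointly firmly nonexpansive with respect to $(\gamma_n)$, then there is a unique resolvent family with $T_{\gamma_n}=S_n$ for all $n$.
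\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Proposition~\ref{down} and Lemma~\ref{convex}. For (b), let $(T^n_\gamma)$ be the resolvent family with $T^n_{\gamma_n}=S_n$. Fix $n$, $m$ and put $\lambda:=\min(\gamma_n,\gamma_m)$. The hypothesis gives $d(T^n_\lambda p,T^m_\lambda q)\leq d(p,q)$ whenever $p=\frac\lambda{\gamma_n}x+(1-\frac\lambda{\gamma_n})S_nx$ and $q=\frac\lambda{\gamma_m}x'+(1-\frac\lambda{\gamma_m})S_mx'$. Both $p$ and $q$ range over dense sets, so $T^n_\lambda=T^m_\lambda$, and the two families coincide.
\end{proof}

To see that the hypothesis on $X$ is the right one, we perturb a family of homotheties. Given $o\in X$, let
$$H_\gamma x:=\tfrac2{2+\gamma}x+\tfrac\gamma{2+\gamma}o.$$
By \eqref{split}, $(H_\gamma)$ is the proximal family of $\frac14d^2(o,\cdot)$.

\begin{lemma}\label{radial}
Let $o$, $p\in X$ and $r>0$. There is a resolvent family $(R_\gamma)$ such that $R_\gamma x\in[o,x]$ for all $\gamma$ and $x$, and such that, for $x\neq o$,
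$$R_\gamma x=H_\gamma x\iff d(H_\gamma x,p)\geq r.$$
\end{lemma}

\begin{proof}
Put
$$a(z):=\frac12+\frac{\max(0,r-d(z,p))}{2(d(o,p)+r)}\in\left[\tfrac12,1\right],\qquad Sz:=(1-a(z))z+a(z)o.$$
For all $z$, $z'$ we have $d(Sz,Sz')\leq|a(z)-a(z')|d(o,z)+\frac12d(z,z')$. If $a(z)\neq a(z')$, we may assume by symmetry that $d(z,p)<r$, and then the first term is at most $\frac12d(z,z')$. Thus $S$ is nonexpansive. Set $R_\gamma:=R_{S,\gamma}$. A point $y\in[o,x]$ satisfies the equation defining $R_\gamma x$ if and only if
$$d(o,x)=(1+\gamma a(y))d(o,y).$$
Such a point exists by the intermediate value theorem. For $x\neq o$, the point $H_\gamma x$ is a solution exactly when $a(H_\gamma x)=\frac12$.
\end{proof}

\begin{theorem}\label{th-bij}
For a Hadamard space $X$, the following are equivalent:
\begin{enumerate}[(a)]
\item $X$ is almost geodesically complete.
\item $(T_\gamma)\mapsto T_1$ is a bijection from the resolvent families on $X$ onto the firmly nonexpansive self-mappings of $X$.
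\item Every resolvent family on $X$ is determined by its member $T_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
``$(a)\Rightarrow(b)$'' is Proposition~\ref{down}, and ``$(b)\Rightarrow(c)$'' is trivial.

``$(c)\Rightarrow(a)$'' If (a) fails, then for some $o\in X$ and $c>0$ the set $H_c(X)$ misses an open ball, say of center $p$ and radius $r$. Note that $p\neq o$. The family of Lemma~\ref{radial} has $R_c=H_c$, whereas $R_\gamma p\neq H_\gamma p$ for small $\gamma$, because $H_\gamma p\to p$ as $\gamma\to0$. So $(R_{c\gamma})$ and $(H_{c\gamma})$ contradict (c).
\end{proof}

\section{The characterization by extensions}\label{sec:ext}

We reduce the general case to the previous one by enlarging the space, and for this we have to extend families. Composing with the projection onto $X$ preserves nonexpansiveness, but in general not firm nonexpansiveness. The remedy is to compose at a very small order $\eps$, and then to raise the order. The Cauchy estimate below is modelled on the classical one for Yosida approximations \cite{Bre73}.

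\begin{theorem}\label{th-ext}
Let $X\subseteq Y$ be Hadamard spaces and $(T_\gamma)$ be a resolvent family on $X$. Then there is a unique resolvent family $(\wt T_\gamma)$ on $Y$ such that each $\wt T_\gamma$ takes values in $X$ and extends $T_\gamma$. If $P:Y\to X$ is the nearest point projection, then for all $x\in Y$ and $0<\eps\leq\gamma$,
$$d\left((T_\eps P)^{[\gamma/\eps]}x,\wt T_\gamma x\right)\leq5\sqrt{\frac\eps\gamma}\,d(x,T_\gamma Px).$$
\end{theorem}

\begin{proof}
Fix $x\in Y$ and $\gamma>0$. For $\eps\in(0,\gamma]$, put
$$z_\eps:=(T_\eps P)^{[\gamma/\eps]}x\in X,\qquad w_\eps:=\tfrac\eps\gamma x+\left(1-\tfrac\eps\gamma\right)z_\eps,\qquad u_\eps:=Pw_\eps,$$
so that $z_\eps=T_\eps u_\eps$. Let $v\in X$. Since $d(u_\eps,v)\leq d(w_\eps,v)$, we get from \eqref{cat} that
$$2\ql{u_\eps z_\eps}{z_\eps v}\leq d^2(w_\eps,v)-d^2(z_\eps,v)\leq\frac\eps\gamma\left(d^2(x,v)-d^2(z_\eps,v)-\left(1-\frac\eps\gamma\right)d^2(x,z_\eps)\right),$$
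i.e.
\begin{equation}\label{key}
\frac\gamma\eps\ql{u_\eps z_\eps}{z_\eps v}\leq\ql{xz_\eps}{z_\eps v}+\frac\eps{2\gamma}d^2(x,z_\eps).
\end{equation}
Note also that, for all $z$ and $v$,
\begin{equation}\label{cancel}
\ql{xz}{zv}+\ql{xv}{vz}=-d^2(z,v).
\end{equation}
Let $\eps$, $\delta\in(0,\gamma]$. Apply \eqref{p2} to $z_\eps=T_\eps u_\eps$ and $z_\delta=T_\delta u_\delta$, and bound both terms by \eqref{key}. In view of \eqref{cancel}, the result is
\begin{equation}\label{cauchy}
d^2(z_\eps,z_\delta)\leq\frac\eps{2\gamma}d^2(x,z_\eps)+\frac\delta{2\gamma}d^2(x,z_\delta).
\end{equation}
Put $b:=d(x,z_\gamma)=d(x,T_\gamma Px)$. Taking $\delta:=\gamma$, we get $d(x,z_\eps)\leq b+\frac1{\sqrt2}(d(x,z_\eps)+b)$, so $d(x,z_\eps)\leq6b$. Now \eqref{cauchy} gives $d^2(z_\eps,z_\delta)\leq18b^2(\eps+\delta)/\gamma$. Thus, as $\eps\to0$, $z_\eps$ converges to a point $\wt T_\gamma x\in X$, at the stated rate.

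By Lemma~\ref{up}, for each $\eps$ the mappings $(T_\eps P)^{[\gamma/\eps]}$ are nonexpansive and satisfy \eqref{resid} whenever $t\gamma\geq\eps$. Passing to the limit and using Theorem~\ref{th-sipos}, we see that $(\wt T_\gamma)$ is a resolvent family on $Y$.

It remains to identify the limit in two situations. In the first, $x\in X$ and $y:=T_\gamma x$. In the second, $x\in Y$ and $y:=U_\gamma x$, where $(U_\gamma)$ is any $X$-valued resolvent family on $Y$ extending $(T_\gamma)$. In both, $y\in X$ and \eqref{p2} yields
$$\frac\gamma\eps\ql{u_\eps z_\eps}{z_\eps y}+\ql{xy}{yz_\eps}\geq0.$$
By \eqref{key} and \eqref{cancel}, $d^2(z_\eps,y)\leq\frac\eps{2\gamma}d^2(x,z_\eps)\to0$, so $y=\wt T_\gamma x$. This proves both that $\wt T_\gamma$ extends $T_\gamma$ and that the extension is unique.
\end{proof}

Every Hadamard space $X$ lies in an almost geodesically complete one, obtained by attaching a line at each point. Explicitly, let $X^\sharp:=X\times\R$, where the distance from $(x,s)$ to $(x',s')$ is $|s-s'|$ if $x=x'$ and $|s|+d(x,x')+|s'|$ otherwise, and identify $X$ with $X\times\{0\}$. Each triangle lies in the union of $X$ with three lines, so $X^\sharp$ is CAT(0) by the gluing theorem \cite[Theorem II.11.1]{BriHae99}. It is complete, since a Cauchy sequence either stays eventually on one line or has second coordinates tending to $0$. A segment ending at $(x,s)$ is prolonged by one of the two half-lines of $\{x\}\times\R$ issuing from that point.

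\begin{theorem}\label{th-main}
Let $T$ be a self-mapping of a Hadamard space $X$, and let $Y_0\supseteq X$ be any almost geodesically complete Hadamard space, for example $X^\sharp$. The following are equivalent:
\begin{enumerate}[(a)]
\item $T$ is a resolvent.
\item For every Hadamard space $Y\supseteq X$, $T$ extends to a firmly nonexpansive mapping $Y\to X$.
\item $T$ extends to a firmly nonexpansive mapping $Y_0\to X$.
\end{enumerate}
Moreover, $(T_\gamma)\mapsto\wt T_1$ is a bijection from the resolvent families on $X$ with $T_1=T$ onto the extensions in (c).
\end{theorem}

\begin{proof}
``$(a)\Rightarrow(b)$'' follows from Theorem~\ref{th-ext}, and ``$(b)\Rightarrow(c)$'' is trivial.

By Theorem~\ref{th-ext}, restriction is a bijection from the $X$-valued resolvent families on $Y_0$ onto the resolvent families on $X$. By Proposition~\ref{down}, including its last assertion, taking the member of order $1$ is a bijection from the $X$-valued resolvent families on $Y_0$ onto the firmly nonexpansive mappings $Y_0\to X$. Combining the two gives the final statement, and with it ``$(c)\Rightarrow(a)$''.
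\end{proof}

For example, a firmly nonexpansive mapping on a subset of a Hilbert space has a firmly nonexpansive extension to the whole space, with values in the closed convex hull of its range \cite{Bau07}. So on closed convex subsets of Hilbert spaces all firmly nonexpansive self-mappings are resolvents.

\section{An obstruction}\label{sec:obs}

We now construct firmly nonexpansive mappings that are not resolvents. If a resolvent collapses a ray to its origin $o$, then the ranges of its whole family lie in the half-space of points whose angle at $o$ with the ray is at least $\pi/2$. When this half-space is not convex, a conflict with Lemma~\ref{convex} can arise. (Convexity of half-spaces appears as a hypothesis in \cite[Theorem 4.10]{Cha26}.) The work lies in producing the conflict with a mapping defined on a whole convex set.

\begin{theorem}\label{th-obs}
Let $c_0$, $c_1$, $c_2:[0,\infty)\to X$ be unit speed geodesic rays issuing from $o$ such that:
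\begin{itemize}
\item $\angle_o(c_0,c_1)>\pi/2$, $\angle_o(c_0,c_2)>\pi/2$ and $\theta:=\angle_o(c_1,c_2)>0$;
\item some segment $[c_1(s_1),c_2(s_2)]$ contains a point $m\neq o$ with $\angle_o(c_0,m)<\pi/2$.
\end{itemize}
Then some nonempty closed convex $C\subseteq X$ has a firmly nonexpansive self-mapping that is not a resolvent on $C$. If $X$ is proper, $C$ may be taken to be compact.
\end{theorem}

\begin{proof}
Put $\ell_i:=\sigma_{o,c_i(1)}$ for $i=0,1,2$, and
$$\eta:=\min_{i=1,2}\big(-\cos\angle_o(c_0,c_i)\big)>0,\qquad R:=\max(s_1,s_2),\qquad L:=R+\frac R\eta.$$
Choose $M>0$ so large that $\delta:=\arccos\frac M{M+L}$ satisfies
\begin{equation}\label{large}
\delta+\frac LM\leq\sin^2\frac\theta2.
\end{equation}
Let $C$ be the closed $(M+R)$-neighbourhood of the ray $c_0$, which is convex. Let $V_i:=c_i([0,R])$ and $V:=V_1\cup V_2\subseteq C$. For $x\in C$, choose $Tx$ to be a minimizer over the compact set $V$ of
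$$v\mapsto Md(o,v)+\tfrac12d^2(x,v).$$

{\bf Claim.} If $y:=Tx\in V_i\setminus\{o\}$, then $\ell_i(x)\geq M$, $M\leq d(x,y)\leq M+L$ and $\angle_y(x,o)\geq\pi-\delta$.

Indeed, comparing $y$ with $o$ and using \eqref{cos},
$$2Md(o,y)\leq d^2(x,o)-d^2(x,y)\leq2d(o,y)\ell_i(x),$$
so $\ell_i(x)\geq M$ and $d(x,y)\leq d(x,o)$. Take $r$ with $d(x,c_0(r))\leq M+R$. Since $\ell_i$ is $1$-Lipschitz, $M\leq\ell_i(x)\leq-\eta r+M+R$. Hence $r\leq R/\eta$ and $d(x,y)\leq d(x,o)\leq M+L$. Moving $v$ from $y$ towards $o$ cannot decrease the minimized function, so $\sigma_{y,o}(x)\leq-M$ by the first variation formula. This gives $d(x,y)\geq M$ and $\cos\angle_y(x,o)\leq-\frac M{M+L}$, and the claim is proved.

We show that $T$ is firmly nonexpansive. Let $y:=Tx$ and $y':=Tx'$. If they lie in the same $V_i$, they are the images of $x$ and $x'$ under the proximal mapping of the convex function equal to $Md(o,\cdot)$ on $V_i$ and to $\infty$ elsewhere, so \eqref{fne} holds. Otherwise $o$, $y$, $y'$ are distinct and form a triangle with angle $\theta$ at $o$. Its angles $\alpha$ at $y$ and $\alpha'$ at $y'$ satisfy $\alpha+\alpha'\leq\pi-\theta$, so
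$$\cos\alpha+\cos\alpha'=2\cos\frac{\alpha+\alpha'}2\cos\frac{\alpha-\alpha'}2\geq2\sin^2\frac\theta2.$$
By the claim, $\angle_y(x,y')\geq\pi-\alpha-\delta$, so $\cos\angle_y(x,y')\leq\delta-\cos\alpha$ and $\sigma_{y,y'}(x)\leq M(\delta-\cos\alpha)+L$. Adding the corresponding estimate at $y'$ and using \eqref{large}, we get $\sigma_{y,y'}(x)+\sigma_{y',y}(x')\leq0$. So \eqref{fne} holds by Lemma~\ref{angle}.

Next we compute some values of $T$. For all $r\geq0$ we have $\ell_1(c_0(r))$, $\ell_2(c_0(r))\leq0$, so $Tc_0(r)=o$ by the claim. Let $x:=c_i(M+s)$, with $i\in\{1,2\}$ and $s\in[0,R]$. Then $x\in C$, and the minimized function at a point $v$ with $d(o,v)=r$ is at least $Mr+\frac12(M+s-r)^2$. This bound is smallest only at $r=s$, where it is attained only by $v=c_i(s)$. Hence $Tx=c_i(s)$, and $T(C)=V$.

Suppose that $T=T_1$ for a resolvent family $(T_\gamma)$ on $C$. Let $v=T_\gamma x\neq o$. By \eqref{resid}, after changing $x$ we may assume that $\gamma\leq1$, and then, by \eqref{resid} again, $T_\gamma c_0(r)=o$ for all $r\geq0$. Lemma~\ref{angle} gives
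$$r\cos\angle_o(c_0,v)+\sigma_{v,o}(x)\leq0\quad\text{for all }r>0,$$
so $\ell_0(v)\leq0$. Thus $\ell_0\leq0$ on the closure of $\bigcup_\gamma T_\gamma(C)$. By Lemma~\ref{convex} this set is convex, and as it contains $V$, it contains $m$. But $\ell_0(m)>0$, a contradiction.

Finally, let $X$ be proper. For integers $n\geq R$, the set $C_n:=\{x\in C\mid d(o,x)\leq n\}$ is compact, convex and invariant under $T$. Suppose that each restriction $T|_{C_n}$ is the member of order $1$ of a resolvent family $(T^n_\gamma)$ on $C_n$. All the $T^n_\gamma$ fix $o$, since $T$ does, so $d(o,T^n_\gamma x)\leq d(o,x)$. Hence for all $x\in C$ and $\gamma>0$ the points $T^n_\gamma x$ converge along a fixed nonprincipal ultrafilter on $\N$. By Theorem~\ref{th-sipos}, the limits form a resolvent family on $C$ with $T_1=T$, which we have just excluded. So some $T|_{C_n}$ is not a resolvent.
\end{proof}

\begin{corollary}
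Each of the following spaces has a compact convex subset carrying a firmly nonexpansive self-mapping that is not a resolvent:
\begin{enumerate}[(a)]
\item three Euclidean half-planes glued along their boundary line;
\item any Hadamard manifold of finite dimension at least $3$ whose sectional curvature is not constant, for example, for $n\geq2$, the Hilbert ball of $\mathbb C^n$ or the positive definite $n\times n$ matrices with the affine-invariant metric.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $o$ on the common line and fix a direction of that line. Let $c_0$, $c_1$, $c_2$ lie in the three different half-planes and make the angles $\pi/3$, $\pi/4$, $\pi/4$ with this direction. Then $\angle_o(c_0,c_i)=7\pi/12$ for $i=1,2$ and $\theta=\pi/2$, while the midpoint $m$ of $[c_1(1),c_2(1)]$ has $\angle_o(c_0,m)=\pi/3$.

(b) Suppose that there are no rays as in Theorem~\ref{th-obs}. Let $\xi$ be a unit tangent vector at a point $o$, and let $\ell(y)$ be the Riemannian inner product of $\exp_o^{-1}y$ with $\xi$. If $\ell(y_1)$, $\ell(y_2)<0$, then $\ell\leq0$ on $[y_1,y_2]$. This is clear if $y_1$ and $y_2$ lie on the same ray from $o$, and otherwise it is our supposition. By continuity, $\{\ell\leq0\}$ is convex. Using $-\xi$, so is $\{\ell\geq0\}$. Hence the hypersurface $\{\ell=0\}=\exp_o(\xi^\perp)$ is convex, and thus totally geodesic. But by a theorem of \'E.~Cartan (see \cite{LeuNom71}), a connected Riemannian manifold of dimension at least $3$ in which every tangent hyperplane is tangent to a totally geodesic hypersurface has constant curvature.
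\end{proof}

\section{The proximal case}\label{sec:prox}

We call $S:X\to X$ {\it cyclically monotone} if for all $x_0,\ldots,x_n\in X$ with $x_n=x_0$,
$$\sum_{i=0}^{n-1}\left(d^2(x_{i+1},Sx_i)-d^2(x_i,Sx_i)\right)\geq0.$$
This is the optimality condition of transport with quadratic cost \cite{Vil09}, and in Hilbert spaces it is Rockafellar's notion. If, for some $\gamma>0$ and some proper function $f$, convex or not, each $Sx$ minimizes $f+\frac1{2\gamma}d^2(x,\cdot)$, then $S$ is cyclically monotone: compare $Sx_{i+1}$ with $Sx_i$ and add up. (For an occurrence of proximal mappings in transport on CAT($\kappa$) spaces, see \cite{GozMalOht26}.) Rockafellar's proof of the converse \cite{Roc66} yields a convex function because it yields a supremum of affine ones. That reason is not available here, and convexity will come from nonexpansiveness instead.

A {\it $\gamma$-potential} of $S$ is a function $e:X\to\R$ such that for all $x$, $x'\in X$,
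\begin{equation}\label{pot}
e(x')-e(x)\leq\frac1{2\gamma}\left(d^2(x',Sx)-d^2(x,Sx)\right).
\end{equation}

\begin{lemma}\label{potential}
Let $S$ be nonexpansive and cyclically monotone, and let $\gamma>0$. Then $S$ has a $\gamma$-potential. It is unique up to an additive constant, continuous and convex.
\end{lemma}

\begin{proof}
Existence is the standard chain construction \cite{Roc66,Vil09}. Fix $x_0$, and let $2\gamma e(x)$ be the infimum of the sums above over all chains from $x_0$ to $x_n=x$. Closing the chain shows that the infimum is finite, and appending a point gives \eqref{pot}.

Any $\gamma$-potential satisfies
\begin{equation}\label{two}
d^2(x',Sx')-d^2(x,Sx')\leq2\gamma(e(x')-e(x))\leq d^2(x',Sx)-d^2(x,Sx),
\end{equation}
so it is Lipschitz on bounded sets. The two bounds differ by $2\ql{xx'}{SxSx'}\leq2d^2(x,x')$. The increments of the difference of two potentials are therefore at most $d^2(x,x')/\gamma$, and by subdividing segments we see that this difference is constant.

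Let $h$ be the composition of $e$ with a geodesic $c:[0,1]\to X$. Let $s<t$ be points at which $h$ is differentiable, and put $x:=c(s)$, $x':=c(t)$. Apply \eqref{pot} to $x$ and $(1-\tau)x+\tau x'$, use \eqref{cat}, divide by $\tau$ and let $\tau\to0$. This gives the first of the following inequalities, and the second is symmetric:
\begin{align*}
2\gamma(t-s)h'(s)&\leq d^2(x',Sx)-d^2(x,Sx)-d^2(x,x'),\\
-2\gamma(t-s)h'(t)&\leq d^2(x,Sx')-d^2(x',Sx')-d^2(x,x').
\end{align*}
The right-hand sides add up to $2\ql{xx'}{SxSx'}-2d^2(x,x')\leq0$, so $h'(s)\leq h'(t)$. As $h$ is Lipschitz, it is convex.
\end{proof}

\begin{theorem}\label{th-prox}
A resolvent family $(T_\gamma)$ on a Hadamard space is a proximal family if and only if $T_\gamma$ is cyclically monotone for all $\gamma\in(0,1]$.
\end{theorem}

\begin{proof}
Necessity was noted above. For sufficiency, put $Q_\tau e(x):=\inf_v\left(e(v)+\frac1{2\tau}d^2(x,v)\right)$. By \eqref{split}, $Q_\tau Q_{\tau'}=Q_{\tau+\tau'}$.

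{\bf Claim.} If $\lambda<\gamma$ and $e$ is a $\lambda$-potential of $T_\lambda$, then $E:=Q_{\gamma-\lambda}e$ is a $\gamma$-potential of $T_\gamma$, and for all $x$,
\begin{equation}\label{below}
e(T_\gamma x)+\frac1{2\gamma}d^2(x,T_\gamma x)\leq E(x).
\end{equation}

A mapping with a potential is cyclically monotone, so $e$ is convex and continuous by Lemma~\ref{potential}. Hence the infimum defining $E(x)$ is attained at some $w$. Put $z:=T_\lambda w$ and $k:=e(w)-\frac1{2\lambda}d^2(w,z)$. By \eqref{pot},
\begin{equation}\label{major}
e(v)\leq k+\frac1{2\lambda}d^2(v,z)\quad\text{for all }v,\text{ with equality at }v=w.
\end{equation}
So $w$ also minimizes $\frac1{\lambda}d^2(\cdot,z)+\frac1{\gamma-\lambda}d^2(x,\cdot)$. By \eqref{split}, $w=\frac\lambda\gamma x+(1-\frac\lambda\gamma)z$ and $E(x)=k+\frac1{2\gamma}d^2(x,z)$. In particular, $z=T_\lambda^{[\gamma/\lambda]}x=T_\gamma x$. From \eqref{major} and \eqref{split} we get $E(x')\leq k+\frac1{2\gamma}d^2(x',z)$ for all $x'$, so $E$ is a $\gamma$-potential of $T_\gamma$. Taking $v:=z$ in \eqref{major} gives \eqref{below}, and the claim is proved.

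Fix a $1$-potential $e_1$ of $T_1$. For $\gamma>1$, put $e_\gamma:=Q_{\gamma-1}e_1$. For $\gamma<1$, the claim and Lemma~\ref{potential} allow us to normalize a $\gamma$-potential $e_\gamma$ of $T_\gamma$ so that $Q_{1-\gamma}e_\gamma=e_1$. Then $Q_{\gamma-\lambda}e_\lambda=e_\gamma$ whenever $\lambda<\gamma$. For $\gamma\geq1$ this is immediate. For $\gamma<1$ the two sides differ by a constant, and applying $Q_{1-\gamma}$ shows that it is zero.

It follows that $e_\lambda$ is nondecreasing as $\lambda$ decreases to $0$, so its limit $f:X\to(-\infty,\infty]$ is convex and lower semicontinuous. Letting $\lambda\to0$ in \eqref{below} and in $e_\gamma(x)\leq e_\lambda(v)+\frac1{2(\gamma-\lambda)}d^2(x,v)$, we get, for all $v$,
$$f(T_\gamma x)+\frac1{2\gamma}d^2(x,T_\gamma x)\leq e_\gamma(x)\leq f(v)+\frac1{2\gamma}d^2(x,v).$$
Thus $f$ is proper and $T_\gamma=J_{\gamma f}$.
\end{proof}

For a single mapping we obtain an analogue of Moreau's characterization \cite{Mor65}.

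\begin{corollary}\label{moreau}
A self-mapping $T$ of an almost geodesically complete Hadamard space is a proximal mapping if and only if it is firmly nonexpansive and cyclically monotone.
\end{corollary}

\begin{proof}
Only sufficiency needs proof. Let $(T_\gamma)$ be the family of Proposition~\ref{down} and $\mu\in(0,1)$. Given a cycle $(x_i)$, put $p_i:=F_\mu x_i$ and $y_i:=Tx_i=T_\mu p_i$. As in displacement interpolation \cite{Vil09}, \eqref{split} gives
$$d^2(x_{i+1},y_i)\leq\frac{d^2(x_{i+1},p_{i+1})}{1-\mu}+\frac{d^2(p_{i+1},y_i)}\mu,\qquad d^2(x_i,y_i)=\frac{d^2(x_i,p_i)}{1-\mu}+\frac{d^2(p_i,y_i)}\mu.$$
Subtracting and summing, we see that $T_\mu$ is cyclically monotone on the dense set $F_\mu(X)$, hence on $X$. Now apply Theorem~\ref{th-prox}.
\end{proof}

The hypothesis on the space cannot be omitted. The mappings of Theorem~\ref{th-obs} are defined by minimization, so they are cyclically monotone, yet they are not even resolvents.

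On the real line, every maximally monotone operator is a subdifferential. Our last result identifies the spaces that behave in this way. Recall that $X$ is an {\it $\R$-tree} if the three sides of each geodesic triangle have a common point. In an $\R$-tree, path-connected subsets are convex, and $\angle_y(x,v)$ is $0$ if $x$ and $v$ lie in the same component of $X\setminus\{y\}$ and $\pi$ otherwise.

\begin{theorem}\label{th-tree}
For a Hadamard space $X$, the following are equivalent:
\begin{enumerate}[(a)]
\item $X$ is an $\R$-tree.
\item Every firmly nonexpansive self-mapping of $X$ is a proximal mapping.
\item Every resolvent family on $X$ is a proximal family.
\end{enumerate}
\end{theorem}

\begin{proof}
``$(a)\Rightarrow(b)$'' Let $T$ be firmly nonexpansive. The set $D:=T(X)$ is path-connected, hence convex. Let $a=Tx_a$ and $b=Tx_b$ be distinct. Call $x$ {\it aligned} if $y:=Tx$ is an interior point of the segment $[a,b]$ and $\sigma_{y,a}(x)=-\sigma_{y,b}(x)$.

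All interior points $y$ of $[a,b]$, with at most two exceptions, are images of aligned points. Indeed, $T([x_a,x_b])$ is convex, so $y=Tx$ for some $x\in[x_a,x_b]$. If $x$ is not aligned, then it lies in a component $W$ of $X\setminus\{y\}$ containing neither $a$ nor $b$. As $X\setminus W$ is convex, $W$ contains $x_a$ or $x_b$. So $y$ is the projection of $x_a$ or of $x_b$ onto $[a,b]$.

For nonexceptional $y$, choose an aligned $x$ with $Tx=y$ and put $s_{ab}(y):=\sigma_{y,b}(x)$. If $y$ strictly precedes $y'$ on the way from $a$ to $b$, then, whatever the choices, Lemma~\ref{angle} gives
\begin{equation}\label{slope}
\sigma_{a,b}(x_a)\leq s_{ab}(y)\leq s_{ab}(y')\leq-\sigma_{b,a}(x_b).
\end{equation}
Thus $s_{ab}$ is bounded and nondecreasing, and outside a countable set it does not depend on the choices. Let $I(a,b)$ be its integral over $[a,b]$ with respect to length, and put $I(a,a):=0$. Then $I(b,a)=-I(a,b)$, and $I(a,b)=I(a,m)+I(m,b)$ for $m\in[a,b]$. Using the common point of the sides of a triangle, we get $I(a,b)+I(b,c)=I(a,c)$ for all $a$, $b$, $c\in D$.

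Fix $a_0\in D$, and let $f_0$ be $I(a_0,\cdot)$ on $D$ and $\infty$ elsewhere. It is convex, since each $s_{ab}$ is nondecreasing. Let $x\in X$ and $a:=Tx$. By \eqref{slope} with $x_a:=x$, and by \eqref{cos}, for $b\in D\setminus\{a\}$,
$$f_0(b)\geq f_0(a)+d(a,b)\sigma_{a,b}(x)\geq f_0(a)+\tfrac12d^2(x,a)-\tfrac12d^2(x,b).$$
The last expression, as a function of $b\in X$, is a continuous minorant of $f_0$ which agrees with $f_0$ at $a$. So it is also a minorant of the lower semicontinuous envelope $f$ of $f_0$, and agrees with $f$ at $a$. Hence $f$, which is again convex, is proper, and $Tx=J_fx$.

``$(b)\Rightarrow(c)$'' Each member of a resolvent family is a proximal mapping, hence cyclically monotone, and Theorem~\ref{th-prox} applies.

``$(c)\Rightarrow(a)$'' We first show that every Lipschitz curve lying in a sphere is constant. Suppose that $\beta$ is such a curve in the sphere of center $o$ and radius $\rho>0$, joining $p\neq q$. Take $(R_\gamma)$ from Lemma~\ref{radial}, with $r:=d(p,q)/2$. For some small $\gamma$ we have $R_\gamma p\neq H_\gamma p$ and $R_\gamma q=H_\gamma q$, so
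\begin{equation}\label{differ}
d(p,R_\gamma p)\neq d(q,R_\gamma q).
\end{equation}
By (c) and Lemma~\ref{potential}, $R_\gamma$ has a $\gamma$-potential $e$. If $d(o,x)=d(o,x')$ and $R_\gamma x=(1-t)x+to$, then \eqref{cat} gives
$$d^2(x',R_\gamma x)-d^2(x,R_\gamma x)\leq(1-t)d^2(x,x').$$
By \eqref{pot} and symmetry, $|e(x)-e(x')|\leq\frac1{2\gamma}d^2(x,x')$ for such points. Thus $e$ is constant along Lipschitz curves in spheres of center $o$, in particular along $s\beta+(1-s)o$ for each $s\in[0,1]$. Consequently,
$$e(sp+(1-s)o)=e(sq+(1-s)o).$$
Since $R_\gamma$ is continuous and preserves $[o,p]$ and $[o,q]$, \eqref{two} shows that the left derivatives of the two sides at $s=1$ are $\frac\rho\gamma d(p,R_\gamma p)$ and $\frac\rho\gamma d(q,R_\gamma q)$. This contradicts \eqref{differ}.

Now let $o$, $p$, $q\in X$ be arbitrary, and let $m$ be the point of $[p,q]$ nearest to $o$. The projection onto the closed ball of center $o$ and radius $d(o,m)$ maps $[p,q]$ to a Lipschitz curve in the corresponding sphere, passing through $m$. This curve is constant, so both $p$ and $q$ are projected to $m$. As the projection is radial, $m\in[o,p]\cap[o,q]\cap[p,q]$.
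\end{proof}

\medskip

Thus, every firmly nonexpansive self-mapping is a resolvent on almost geodesically complete spaces, on closed convex subsets of Hilbert spaces and on complete $\R$-trees, while this fails on the convex sets of Section~\ref{sec:obs}. Theorem~\ref{th-main} describes the spaces with this property in terms of extensions. We do not know an intrinsic description of them, nor whether they include all closed convex subsets of two-dimensional Hadamard manifolds.

\end{document}
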